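\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rema}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sq}{sq}

\title{Limits of exact SDP formulations for quadratic programs
with non-bipartite graph structures}
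\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Azuma, Fukuda, Kim and Yamashita gave a sign test under which a quadratically
constrained quadratic program (QCQP) with a bipartite sparsity graph has an exact
semidefinite (SDP) relaxation. We show that stronger relaxations cannot make up for the
loss of bipartiteness. On every connected non-bipartite graph with at least $400$ edges,
we construct constraints that meet all their other hypotheses, but for which no SDP of
any size is exact for all objectives that are positive on the edges. Here the SDP has a
fixed feasible set, and its objective depends affinely on that of the QCQP.
We then allow the SDP to depend semialgebraically on real parameters, over which one
also minimizes. For every sign pattern, the worst-case number of parameters lies between
$\lfloor\rho/95\rfloor$ and $\rho$, where $\rho$ is a combinatorial invariant that
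equals the number of odd cycles in a cactus. The number is exactly $\rho$ if the graph
has a matching with $20\rho$ edges.
\end{abstract}

\noindent
{\bf Key words.} Quadratically constrained quadratic programs, Exact semidefinite
formulations, Odd cycles, Spectrahedral shadows, Sums of squares.

\medskip\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C26, 14P10.

\section{Introduction}

This paper is about QCQPs
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
 \min\{x^\T Q^0x \mid x\in\FC\},\qquad
 \FC=\{x\in\R^n \mid x^\T Q^px\le b_p,\ p\in[m]\},
\end{equation}
with symmetric data matrices $Q^0,\dots,Q^m\in\Sym^n$. Shor's SDP relaxation of
\eqref{eq:P} and its dual are
\begin{align}
 &\min\{Q^0\bullet X \mid Q^p\bullet X\le b_p\ (p\in[m]),\ X\succeq O\},
   \label{eq:PR}\tag{$\mathcal P_R$}\\
 &\max\{-b^\T y \mid y\ge0,\ S(y):=Q^0+\textstyle\sum_p y_pQ^p\succeq O\}.
   \label{eq:DR}\tag{$\mathcal D_R$}
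\end{align}

The positions and signs of the off-diagonal data can force \eqref{eq:PR} to be exact.
Kim and Kojima~\cite{KK} proved this for nonpositive off-diagonal entries. Sojoudi and
Lavaei~\cite{SL} extended their result to a condition on the signs around the cycles of
the sparsity graph, which for nonnegative entries says that the graph is bipartite.
Following the dual approach of~\cite{BY,AFKY1}, Azuma et al.~\cite{AFKY2} showed that on
a bipartite graph it is enough to test the signs of the dual feasible matrices $S(y)$.
They also converted certain QCQPs into bipartite ones by adding variables, and they
proposed to look for exactness conditions beyond bipartite structures. The cycle
condition remains a building block of recent exactness results~\cite{KKA1,KKA2}.

The rank argument of~\cite{AFKY2} is known to stop at bipartite graphs, since an odd
cycle admits a positive semidefinite matrix of nullity two with the prescribed
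signs~\cite{AHLH}; see also~\cite{Tan}. This says nothing about other relaxations. One
might hope to deal with an odd cycle by adding cuts, by moving up a moment hierarchy, or
by finding a better conversion. NP-hardness results such as~\cite{PV} do not exclude
this for a fixed feasible set. For instance, one quadratic equation over a polytope is
NP-hard to optimize over, and yet its convex hull is second-order cone
representable~\cite{SD}.

The closest earlier lower bounds concern convex sets that are not spectrahedral shadows.
Scheiderer found the first such sets among the convex hulls of polynomial images of sets
of dimension at least two~\cite{Sch2}, while closed convex hulls of semialgebraic curves
are always shadows~\cite{Sch1}. Bodirsky, Kummer and Thom~\cite{BKT} added the copositive
cones of order at least five. Sufficient graph conditions for the representability of
box-constrained problems are given in~\cite{Kha}.

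We measure how far a problem is from having an exact SDP by the number of real parameters
that must be fixed before an SDP can finish the job. This is in the spirit of low-rank
nonconvex optimization~\cite{KTT}. The number cannot be read off from the dimension of
the nonconvex set. For a polynomial image of a square, for example, one parameter is
enough, because fixing one coordinate leaves a curve.

Our contributions are as follows. The terms are defined in section~\ref{sec:prelim}.
\begin{itemize}
\item We show that bipartiteness cannot be weakened in the theorem of~\cite{AFKY2} on any
connected graph with at least $400$ edges, even if \eqref{eq:PR} is replaced by an
arbitrary SDP formulation built from the constraints (Corollary~\ref{cor:bip}). More
generally, for sign patterns with at least $400$ edges, the condition of~\cite{SL} holds
if and only if every bounded feasible set has an exact SDP formulation.
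\item We bound the worst-case number $\kappa$ of parameters by a combinatorial invariant
$\rho$ of the sign pattern. We have $\lfloor\rho/95\rfloor\le\kappa\le\rho$ for all
patterns, and $\kappa=\rho$ if the graph has a matching with $20\rho$ edges
(Theorem~\ref{thm:main}).
\item Under the same matching condition, no conversion that is affine in the objective
can lower $\rho$ for all feasible sets, however many variables it adds
(Corollary~\ref{cor:conv}).
\end{itemize}
The lower bounds concern one feasible set together with all objectives of the given sign
pattern. They do not say that a relaxation fails for each individual objective.

\begin{example}\label{ex:windmill}
Let $G_k$ consist of $k$ triangles that share one vertex, together with $18k$ pendant
edges at that vertex. Consider QCQPs on $G_k$ with nonnegative off-diagonal data. We will
see that $k$ parameters always suffice, and that for some feasible set $k-1$ do not. In
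particular, one triangle in a QCQP with $21$ variables can rule out every exact SDP
formulation.
\end{example}

Section~\ref{sec:prelim} contains the definitions and the known exactness conditions.
Section~\ref{sec:lower} proves a lower bound for $k$ copies of a set with one nonconvex
constraint. Section~\ref{sec:graphs} places these copies on a given graph and proves the
main results. Section~\ref{sec:example} works out Example~\ref{ex:windmill}, and
section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $[0,n]=\{0,\dots,n\}$. The infimum in \eqref{eq:P} is
denoted by $\val(Q^0)$, and
\[
 \sq(\FC)=\{(x_1^2,\dots,x_n^2)\mid x\in\FC\}.
\]

\subsection{Sign patterns}

A \emph{sign pattern} $\Sigma=(G,\sigma)$ is a simple graph $G$ on $[n]$ with a sign
$\sigma_{ij}\in\{+1,-1,0\}$ on each edge. A matrix $Q\in\Sym^n$ \emph{conforms} to
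$\Sigma$ if $\sigma_{ij}Q_{ij}\ge0$ on the edges and $Q_{ij}=0$ for distinct nonadjacent
$i,j$. Thus the sign $0$ leaves an entry unrestricted. A \emph{conforming set} is a
nonempty set $\FC$ as in \eqref{eq:P} with conforming $Q^1,\dots,Q^m$. We let
$\QC(\Sigma)$ be the set of conforming matrices that are nonzero on all edges of nonzero
sign.

Except when counting the edges of $G$, we regard an edge of sign $0$ as two parallel edges
of signs $+1$ and $-1$. A conforming quadratic form is then a diagonal form plus a
nonnegative combination of the terms $\sigma_ex_ix_j$, $e=(i,j)$. A cycle $C$ is
\emph{odd} if $\prod_{e\in C}(-\sigma_e)=-1$. If all signs are $+1$, this means that $C$
has odd length. An edge of sign $0$ gives an odd cycle of length two.

For $\chi\in\{\pm1\}^n$, an edge $e=(i,j)$ is \emph{satisfied} if
$\sigma_e\chi_i\chi_j=-1$, and \emph{frustrated} otherwise. A cycle is odd if and only if
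it has an odd number of frustrated edges. We call $\chi$ \emph{admissible} if the ends of
every frustrated edge are joined by a path of satisfied edges. The edges of any forest are
satisfied by some admissible $\chi$, as one sees by extending it to a spanning forest. We
define
\[
 \rho(\Sigma)=\max\{|D| \mid \chi\text{ is admissible and $D$ is a forest of edges
 frustrated by }\chi\}.
\]
Then $\rho(\Sigma)=0$ if and only if $\Sigma$ has no odd cycle. In a cactus, an admissible
$\chi$ frustrates one edge of each odd cycle and no other edge, so $\rho$ is the number of
odd cycles.

\subsection{Conditions for exact SDP relaxations}

In this terminology, \cite[Theorem 2]{SL} states that \eqref{eq:PR} is exact if all data
conform to a pattern without odd cycles. The result of Azuma et al.\ for connected graphs
and bounded relaxations is the following.

\begin{theorem}[{\cite[Theorem 3.5]{AFKY2}}]\label{thm:AFKY}
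Let $G$ be the graph of the off-diagonal positions at which one of $Q^0,\dots,Q^m$ is
nonzero. Suppose that
\begin{enumerate}[label=(\roman*),nosep]
\item \eqref{eq:PR} and \eqref{eq:DR} have optimal solutions, and the feasible set of
\eqref{eq:PR} is bounded;
\item $S(y)_{ij}>0$ for every edge $(i,j)$ and every feasible $y$ of \eqref{eq:DR};
\item $G$ is connected and bipartite.
\end{enumerate}
Then \eqref{eq:PR} has an optimal solution of rank at most one.
\end{theorem}

\subsection{SDP formulations with parameters}

Let $\Lambda\subseteq\R^k$ be semialgebraic. By a \emph{family} of affine maps indexed by
$\lambda\in\Lambda$, we mean affine maps between fixed spaces whose coefficients are
semialgebraic functions of $\lambda$. A \emph{$k$-parameter shadow} is a set
\[
 \{\pi_\lambda(\xi)\mid\lambda\in\Lambda,\ M_\lambda(\xi)\succeq O\},
\]
where $\pi_\lambda$ and $M_\lambda$ are such families and $M_\lambda$ takes symmetric
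matrix values. There is no bound on the size of $\xi$ or $M_\lambda$. For $k=0$ these are
the spectrahedral shadows.

\begin{defn}\label{def:form}
An \emph{exact SDP formulation with $k$ parameters} of a conforming set $\FC$ consists of
families $M_\lambda,\pi_\lambda,\varphi_\lambda$, $\lambda\in\Lambda\subseteq\R^k$, such
that
\begin{equation}\label{eq:form}
 \val(Q^0)=\inf\{Q^0\bullet\pi_\lambda(\xi)+\varphi_\lambda(\xi)\mid
 \lambda\in\Lambda,\ M_\lambda(\xi)\succeq O\}
 \quad\text{for all }Q^0\in\QC(\Sigma).
\end{equation}
We let $\kappa(\Sigma)$ be the least $k$ such that every bounded conforming set has such a
formulation.
\end{defn}

The families may depend in any way on the constraints. With $k=0$, the right-hand side of
\eqref{eq:form} covers \eqref{eq:PR}, its strengthenings by finitely many linear or
semidefinite constraints, and each level of the moment hierarchy. For general $k$, it
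covers bilinear matrix inequalities that become linear when $k$ variables are fixed.

\begin{lemma}\label{lem:extreme}
If a bounded conforming set $\FC$ has an exact SDP formulation with $k$ parameters, then
there is a $k$-parameter shadow $W\subseteq\conv\sq(\FC)$ whose closure contains every
extreme point of $\conv\sq(\FC)$.
\end{lemma}

\begin{proof}
Let $\val'(Q^0)$ be the right-hand side of \eqref{eq:form}, defined for all
$Q^0\in\Sym^n$. Let $B$ have entries $\sigma_{ij}$ on the edges and $0$ elsewhere. If $Q$
is diagonal and $0<\tau\le1$, then $Q+\tau B\in\QC(\Sigma)$. The function $\val$ is
continuous, since $\FC$ is compact. Letting $\tau\to0$ at each feasible $(\lambda,\xi)$
gives $\val'(Q)\ge\val(Q)$. Concavity of $\val'$ gives
\[
 \val(Q+\tau B)\ge(1-\tau)\val'(Q)+\tau\val(Q+B),
\]
and hence the reverse inequality. So \eqref{eq:form} holds for all diagonal matrices.

Let $W$ be the set of diagonals of $\pi_\lambda(\xi)$ over all feasible $(\lambda,\xi)$.
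Applying \eqref{eq:form} to large multiples of a diagonal matrix shows that
$\inf_Wc^\T w\ge\min_{\sq(\FC)}c^\T w$ for all $c\in\R^n$. Applying it to the zero matrix
shows that $\varphi_\lambda(\xi)\ge0$, which yields the opposite inequality. Thus $W$ is
bounded and $\conv(\cl W)=\conv\sq(\FC)$. The claim follows.
\end{proof}

\section{A lower bound on the number of parameters}\label{sec:lower}

We use Scheiderer's principle that a semidefinite lift turns valid inequalities into sums
of squares~\cite{Sch2}. Our use of real closed fields follows his tensor
evaluation~\cite{Sch3} and the Hahn series method of~\cite{BKT}. Two more ingredients are
needed. One is an obstruction that uses only one nonconvex variable. The other is a way
to find, among $k$ copies of this obstruction, a copy that $k-1$ parameters do not affect.

\subsection{A polynomial that is not a sum of squares}

Put $P=1+t$ and
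\[
 \Phi(t,u,w,v)=(v-w)^2+(3t+3t^2+t^3)v^2-(4t+2t^2)w-4tu+5t+8t^2+4t^3+t^4 .
\]
Expanding shows that
\begin{equation}\label{eq:cert}
 \Phi=P^3\Bigl(v-\frac{w}{P^3}\Bigr)^2+\Bigl(1-\frac1{P^3}\Bigr)(w-P^2)^2
 +\frac{2t}{P}\bigl((w-u^2)+(u-P)^2\bigr).
\end{equation}
Hence $\Phi\ge0$ whenever $t\ge0$ and $w\ge u^2$. Moreover, the polynomial
\[
 f(t,u,v)=\Phi(t,u,u^2,v)
\]
vanishes on the curve $u=P$, $v=1/P$, $t>0$.

Let $A$ be the ring of finite real linear combinations of monomials $t^{e_1}u^{e_2}v^j$,
where $e_1,e_2\in\Q$ and $j$ is a nonnegative integer. It is a ring of real functions on
$\{t,u>0\}$, so a sum of nonzero squares in $A$ is nonzero. The next proof uses
irreducibility after a power substitution, as does the treatment of the Horn form
in~\cite[Example 3.4]{BKT}.

\begin{lemma}\label{lem:nonsos}
The polynomial $f$ is not a sum of squares in $A$.
\end{lemma}

\begin{proof}
Suppose that $f=g^\T g$ with $g\in A^N$. Let $d$ be a common denominator of all exponents
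in $g$, and put $\tau=t^{1/d}$ and $A_0=\R[\tau,\tau^{-1}]$. In a sum of squares, the
terms of highest or lowest degree in one variable cannot cancel. So $g$ has degree at most
one in $v$, and its exponents of $u$ lie between $0$ and $2$. The coefficient of $v^2$ in
$f$ is $P^3$, so for the same reason the coefficient of $v$ in $g$ does not involve $u$.
Thus
\[
 g=c_*v+\sum_{e\in\frac1d\mathbb Z,\ 0\le e\le2}c_eu^e,\qquad c_*,c_e\in A_0^N .
\]

The vector $g$ vanishes at $u=P$, $v=1/P$ for all $t>0$. Since $P=1+\tau^d$ is squarefree,
$Y^d-P$ is irreducible over $\R(\tau)$ by Eisenstein's criterion. Hence
$1,P^{1/d},\dots,P^{(d-1)/d}$ are linearly independent over $\R(\tau)$, and
\begin{equation}\label{eq:classes}
 P^{-1}c_*+c_0+Pc_1+P^2c_2=0,\qquad c_e+Pc_{e+1}=0\quad(0<e<1).
\end{equation}
The monomial $uv$ has coefficient $0$ in $f$, so $c_1^\T c_*=0$. Multiplying the first
equation by $c_1^\T$ now shows that $c_1^\T c_0\in PA_0$. The other equations show that
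$c_e\in PA_0^N$ for $0<e<1$. Comparing the coefficients of $u$ in $f=g^\T g$, we obtain
\[
 -4t=2c_0^\T c_1+\sum_{0<e<1}c_e^\T c_{1-e}\in PA_0 .
\]
This is impossible, because $t$ is a unit of $A_0$ and $P$ is not.
\end{proof}

\subsection{A set with one nonconvex constraint}

Let $z\in\R^{19}$ have the coordinates $t,u,v,s,\bar s,w,q,r$ and $\eta_{ij}$ for $i\in[5]$
and $j\in[n_i]$, where $(n_1,\dots,n_5)=(3,3,2,1,2)$. We use the abbreviations
\[
 (\eta_{10},\eta_{20},\eta_{30},\eta_{40},\eta_{50})=(q,-v,-w,-u,\bar s),\qquad
 (T_1,T_2,T_3,T_4)=(t,\bar s,\eta_{51},\eta_{52}).
\]
Let $\ZC$ be the set of all $z$ that satisfy the bounds
\begin{equation}\label{eq:box}
 z\in[-1,1]^{19},\qquad t\ge0,
\end{equation}
the fifteen convex inequalities
\begin{equation}\label{eq:convex}
\begin{gathered}
 t^2\le\bar s,\qquad u^2\le w,\qquad v^2\le q,\qquad (v-w)^2\le r,\\
 (\eta_{i,j-1}+t/2)^2\le\eta_{ij}+s/4\qquad(i\in[5],\ j\in[n_i]),
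\end{gathered}
\end{equation}
and the nonconvex inequality
\begin{equation}\label{eq:reverse}
 s\le t^2 .
\end{equation}
Setting all of \eqref{eq:convex} and \eqref{eq:reverse} to equality defines a polynomial
map $z=\psi(t,u,v)$, along which $\eta_{ij}=t\eta_{i,j-1}+\eta_{i,j-1}^2$. It maps
$\Omega=(0,1/4)^3$ into $\ZC$.

For $\alpha,\beta,\gamma>0$, define the affine function
\begin{align*}
 L_{\alpha\beta\gamma}(z)={}&\frac{r-2\gamma(v-w)+\gamma^2}{\beta^4}
 +\sum_{j=1}^3\binom3j\frac{\eta_{1j}+2\gamma\eta_{2j}+\gamma^2T_j}{\alpha^j\beta^4}\\
 &+\frac{4\eta_{31}}{\alpha\beta^2}+\frac{2\eta_{32}}{\alpha^2\beta^2}
 +\frac{4\eta_{41}}{\alpha\beta}
 +\frac{5T_1}{\alpha}+\frac{8T_2}{\alpha^2}+\frac{4T_3}{\alpha^3}+\frac{T_4}{\alpha^4}.
\end{align*}
If we replace each $\eta_{ij}$ by $t^j\eta_{i0}$, and then $\bar s,q,r$ by
$t^2,v^2,(v-w)^2$, this expression becomes
\begin{equation}\label{eq:scaled}
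 \Phi\bigl(t/\alpha,\ u/\beta,\ w/\beta^2,\ (v-\gamma)/\beta^2\bigr).
\end{equation}

\begin{lemma}\label{lem:Z}
Each $L_{\alpha\beta\gamma}$ is nonnegative on $\ZC$, and each point of $\psi(\Omega)$ is an
extreme point of $\conv\ZC$.
\end{lemma}

\begin{proof}
On $\ZC$ we have $\eta_{ij}\ge t\eta_{i,j-1}$, and hence $\eta_{ij}\ge t^j\eta_{i0}$. All
the replaced variables have nonnegative coefficients, so $L_{\alpha\beta\gamma}(z)$ is at
least \eqref{eq:scaled}. This is nonnegative by \eqref{eq:cert}.

Write a point of $\psi(\Omega)$ as a convex combination of points of $\ZC$ with positive
weights. The inequalities \eqref{eq:convex} are tight at the combination. By strict
convexity of the square, they are tight at each of the points, and all the points have the
same $t,u,v$. Then \eqref{eq:reverse} is also tight at each of them, so the points
coincide.
\end{proof}

Let $\Gamma$ be a $\Q$-subspace of $\R$. We write $A((\eps^\Gamma))$ for the ring of Hahn
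series $\sum_{e\in\Gamma}c_e\eps^e$ with $c_e\in A$ and well-ordered support. The order
$\ord$ of a series is the least exponent in its support, and $\ord0=\infty$. The subring
$\R((\eps^\Gamma))$ is a real closed field, in which a series has the sign of its lowest
coefficient; see~\cite[Section 2]{BKT}.

\begin{lemma}\label{lem:lead}
Let $\omega_1,\omega_2,\omega_3\in\Gamma$ be within $1/10$ of $3,4,7$, respectively, and
let $(\alpha,\beta,\gamma)=(\eps^{\omega_1},\eps^{\omega_2},\eps^{\omega_3})$. Then all
coefficients of $L_{\alpha\beta\gamma}$ have order greater than $-26$, and
\[
 \ord\Bigl(L_{\alpha\beta\gamma}\bigl(\psi(\alpha t,\ \beta u,\ \gamma+\beta^2v)\bigr)
 -f(t,u,v)\Bigr)>0\quad\text{in }A((\eps^\Gamma)).
\]
\end{lemma}

\begin{proof}
The coefficients have order at least $-3\omega_1-4\omega_2>-26$. At the given point,
$\eta_{10},\dots,\eta_{50}$ have the orders
$(o_1,\dots,o_5)=(2\omega_3,\omega_3,2\omega_2,\omega_2,2\omega_1)$, which all exceed
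$\omega_1$. Induction on $j$ gives
\[
 \ord\eta_{ij}=o_i+j\omega_1,\qquad
 \ord\bigl(\eta_{ij}-(\alpha t)^j\eta_{i0}\bigr)\ge2o_i+(j-1)\omega_1 .
\]
By \eqref{eq:scaled}, replacing each $\eta_{ij}$ by $(\alpha t)^j\eta_{i0}$ turns the value
of $L_{\alpha\beta\gamma}$ into exactly $f(t,u,v)$. For $i=1,2,3,4$, the resulting errors
have orders at least
\[
 4\omega_3-\omega_1-4\omega_2,\qquad 3\omega_3-\omega_1-4\omega_2,\qquad
 2\omega_2-\omega_1,\qquad \omega_2-\omega_1 .
\]
For $i=5$, they have order at least $\omega_1+2\omega_3-4\omega_2$ in the term with
$\gamma^2T_3$, and at least $\omega_1$ in the last two terms. At $(3,4,7)$ these six
numbers are $9,2,5,1,1,3$, and they stay positive in the stated range.
\end{proof}

\subsection{The lower bound for $k$ copies}

Let $\mathcal C=\{U\cdot(1,z)\mid U\ge0,\ z\in\conv\ZC\}\subseteq\R^{20}$. In the next proof
we use Tarski's transfer principle and the uniqueness of real closures~\cite{BCR}, as well
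as semialgebraic choice~\cite[Chapter 6]{vdD}.

\begin{theorem}\label{thm:copies}
Let $k\ge1$. No $(k-1)$-parameter shadow $W\subseteq\mathcal C^k$ has the following
property: for all $p_1,\dots,p_k\in\Omega$, there are $U_1,\dots,U_k$ with
$1\le U_a\le16^k$ such that
\begin{equation}\label{eq:star}
 \bigl(U_a\cdot(1,\psi(p_a))\bigr)_{a\in[k]}\in\cl W .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that such a $W$ is given by $M_\lambda$ and
$\pi_\lambda=(\pi^1_\lambda,\dots,\pi^k_\lambda)$, $\lambda\in\Lambda\subseteq\R^{k-1}$. We
may assume that every inequality $M_\lambda(\xi)\succeq O$ is strictly feasible. Indeed,
we discard the infeasible ones, parametrize the affine hull of each remaining feasible
set, and remove the common kernel of the matrices on it. Dummy variables and an identity
block restore the sizes, and the new data can be chosen semialgebraically in $\lambda$.

\medskip\noindent
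\emph{Step 1: a point with independent orders.}
Choose $3k$ real numbers $\omega_{a1},\omega_{a2},\omega_{a3}$ $(a\in[k])$ that are linearly
independent over $\Q$, with each triple as in Lemma~\ref{lem:lead}. Let $\Gamma_a$ be the
$\Q$-span of the $a$th triple, and put $\Gamma=\bigoplus_a\Gamma_a$ and
$H=\R((\eps^\Gamma))$. Let
\[
 p_a=(\alpha_a,\beta_a,\gamma_a)=(\eps^{\omega_{a1}},\eps^{\omega_{a2}},\eps^{\omega_{a3}}),
\]
and let $H_0\subseteq H$ be the real closure of the field generated over $\R$ by these
$3k$ elements. We transfer \eqref{eq:star} to $H_0$. This gives $\lambda$, $\xi$ and
$U_1,\dots,U_k$ over $H_0$, with $\lambda$ in the extension of $\Lambda$, such that for
every $a$,
\begin{equation}\label{eq:near}
 M_\lambda(\xi)\succeq O,\qquad 1\le U_a\le16^k,\qquad
 \bigl\|\pi^a_\lambda(\xi)-U_a\cdot(1,\psi(p_a))\bigr\|_\infty\le\alpha_a^{10}.
\end{equation}

\medskip\noindent
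\emph{Step 2: a copy that is independent of the parameters.}
Let $K\subseteq H_0$ be the real closure of $\R(\lambda)$. The orders of its nonzero
elements form a $\Q$-subspace $\Gamma_K\subseteq\Gamma$, of dimension $\nu$, say. Elements
with linearly independent orders are algebraically independent over $\R$, because distinct
monomials in them have distinct orders. Hence $\nu\le k-1$, and there is an index $a$ with
$\Gamma_a\cap\Gamma_K=\{0\}$. We fix this $a$ and drop it from
$\alpha,\beta,\gamma,\omega_1,\omega_2,\omega_3$ and $U$.

Choose positive $\zeta_1,\dots,\zeta_\nu\in K$ whose orders form a basis of $\Gamma_K$.
Complete them by elements $\zeta_{\nu+1},\dots,\zeta_{3k}$, taken from the coordinates of
$p_1,\dots,p_k$ and including $\alpha,\beta,\gamma$, so that all the orders form a basis
$\mathcal B$ of $\Gamma$. The added elements have linearly independent orders modulo
$\Gamma_K$, so they are algebraically independent over $K$. Since $H_0$ has transcendence
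degree $3k$ over $\R$, the field $K$ is algebraic over $\R(\zeta_1,\dots,\zeta_\nu)$, and
$H_0$ is the real closure of $\R(\zeta_1,\dots,\zeta_{3k})$.

A real polynomial in the $\zeta_i$ has the sign of the coefficient of its monomial of least
order. So the substitution $\zeta_i\mapsto\eps^{\ord\zeta_i}$ preserves signs, and it
extends to an embedding of ordered fields $\iota:H_0\to H$ that fixes $\R$ and
$\alpha,\beta,\gamma$. The field $\iota(K)$ is algebraic over a subfield of the real closed
field $H_K=\R((\eps^{\Gamma_K}))$, and hence lies in $H_K$.

Replace $\lambda,\xi,U$ by their images under $\iota$. Then \eqref{eq:near} still holds
for our index $a$. Now $\lambda\in H_K^{k-1}$, so all coefficients of $M_\lambda$ and
$\pi_\lambda$ lie in $H_K$.

\medskip\noindent
\emph{Step 3: moving this copy while the parameters stay fixed.}
For $e\in\Gamma$, let $e_1,e_2,e_3\in\Q$ be its coordinates along
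$\omega_1,\omega_2,\omega_3$ in the basis $\mathcal B$. Put $\delta=2\omega_2-\omega_3>0$,
and define $\theta:H\to A((\eps^\Gamma))$ by
\[
 \theta\Bigl(\sum_ec_e\eps^e\Bigr)
 =\sum_ec_e\,t^{e_1}u^{e_2}(1+v\eps^\delta)^{e_3}\eps^e ,
\]
where the last power is expanded by the binomial series. This is well defined, since a sum
of two well-ordered sets is well ordered and represents each of its elements only finitely
often. The map $\theta$ is multiplicative on monomials and respects these sums, so it is a
ring homomorphism. It preserves orders, fixes $H_K$, and satisfies
\[
 \theta(\alpha)=\alpha t,\qquad\theta(\beta)=\beta u,\qquad
 \theta(\gamma)=\gamma+\beta^2v .
\]

Let $\hat L$ be the linear function on $\R^{20}$ with
$\hat L(1,z)=L_{\alpha\beta\gamma}(z)$. For real $\alpha,\beta,\gamma>0$, it is nonnegative
on $\mathcal C$ by Lemma~\ref{lem:Z}. For real $\lambda\in\Lambda$, SDP duality under strict
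feasibility therefore gives a scalar $\mu$ and a square matrix $Y$ such that
\begin{equation}\label{eq:dual}
 \hat L(\pi^a_\lambda(\xi'))=\mu^2+\tr\bigl(Y^\T M_\lambda(\xi')Y\bigr)
\end{equation}
as polynomials in $\xi'$. By transfer, \eqref{eq:dual} also holds for our
$\lambda,\alpha,\beta,\gamma$, with $\mu$ and $Y$ over $H$.

Write $M_\lambda(\xi)=ZZ^\T$ over $H$. Since $\theta$ fixes the coefficients of $M_\lambda$
and $\pi_\lambda$, substituting $\xi'=\theta(\xi)$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:sos}
 \hat L\bigl(\theta(\pi^a_\lambda(\xi))\bigr)
 =\mu^2+\sum_{i,j}\bigl(Y^\T\theta(Z)\bigr)_{ij}^2 .
\end{equation}
The error in \eqref{eq:near} has order at least $29$. Also, $\theta(U)$ is a real number
$U_0\ge1$ plus terms of positive order. By Lemma~\ref{lem:lead}, the left-hand side of
\eqref{eq:sos} is thus $U_0f$ plus terms of positive order. On the right-hand side the
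terms of least order cannot cancel, so the lowest coefficient is a sum of squares in $A$.
This contradicts Lemma~\ref{lem:nonsos}.
\end{proof}

\section{QCQPs with a prescribed sign pattern}\label{sec:graphs}

\subsection{Formulations with $\rho$ parameters}

The upper bound comes from the rounding $x_i=\pm\sqrt{X_{ii}}$ of~\cite{KK,SL}, applied
after the ratios of the variables along the frustrated edges have been fixed.

\begin{prop}\label{prop:upper}
Every conforming set has an exact SDP formulation with $\rho(\Sigma)$ parameters. It
satisfies \eqref{eq:form} for all conforming objectives.
\end{prop}

\begin{proof}
Let $x\in\FC$, and choose $\chi$ with $\chi_ix_i\ge0$ for all $i$. If $\chi$ is not
admissible, some edge leaves a component of the graph of satisfied edges. All edges that
leave this component are frustrated. Negating $x$ and $\chi$ on the component satisfies
them, and increases no conforming form. By repeating this step, we may restrict
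\eqref{eq:P} to points $x$ with $\chi_ix_i\ge0$ for some admissible $\chi$.

Fix an admissible $\chi$. Let $V_1,\dots,V_c$ be the components of the graph on $[n]$
formed by the frustrated edges, so that $n-c\le\rho$. Let $\Lambda_\chi$ be the polytope of
all $\lambda\in\R^n_+$ with $\sum_{i\in V_l}\lambda_i=1$ for each $l$. It has dimension
$n-c$. For $\lambda\in\Lambda_\chi$, add to \eqref{eq:PR} new variables $R_l\ge0$ and the
equations
\[
 X_{ij}=\chi_i\chi_j\lambda_i\lambda_jR_l\qquad(i,j\in V_l,\ l\in[c]).
\]
If $x\in\FC$ and $\chi_ix_i\ge0$ for all $i$, then $xx^\T$ is feasible for some $\lambda$.
Conversely, given a feasible $X$, put $x_i=\chi_i\sqrt{X_{ii}}$. Then $x_ix_j=X_{ij}$ on
frustrated edges, and $\sigma_ex_ix_j=-\sqrt{X_{ii}X_{jj}}\le\sigma_eX_{ij}$ on satisfied
edges. Hence $x^\T Q^px\le Q^p\bullet X$ for all $p\in[0,m]$.

If $\rho\ge1$, we embed the finitely many polytopes $\Lambda_\chi$ disjointly in $\R^\rho$
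and equalize the sizes of the SDPs with dummy variables. If $\rho=0$, each of the SDPs is
\eqref{eq:PR} itself.
\end{proof}

\subsection{Placing the copies on a graph}

A satisfied edge will carry a convex inequality from \eqref{eq:convex}, and a frustrated
edge will carry \eqref{eq:reverse}. The following structure provides the edges.

\begin{defn}
A \emph{$k$-frame} in $\Sigma$ consists of an admissible $\chi$ and edges
$e_{aj}=(c_{aj},i_{aj})$ for $a\in[k]$ and $j\in[0,18]$, with \emph{anchor} $c_{aj}$ and
\emph{head} $i_{aj}$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $e_{a0}$ is frustrated, and $e_{aj}$ is satisfied for $j\ge1$;
\item the heads are distinct, and no head $i_{aj}$ with $j\ge1$ is an anchor;
\item if each $i_{a0}$ is given the label $a$, then the vertices that are not heads can be
given labels in $[0,k]$ so that, for each $a$, the anchors $c_{a0},\dots,c_{a,18}$ have a
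common label $g(a)<a$.
\end{enumerate}
\end{defn}

If no head is an anchor, then (iii) holds with the label $0$ on all vertices that are not
heads. The other labels allow the frustrated edges to form an arbitrary forest.

\begin{prop}\label{prop:frame}
If $\Sigma$ has a $k$-frame with $k\ge1$, then some bounded conforming set $\FC$ has no exact
SDP formulation with fewer than $k$ parameters. For its constraints, the feasible set of
\eqref{eq:PR} is bounded and contains a positive definite matrix.
\end{prop}

\begin{proof}
Write the inequalities \eqref{eq:convex}, in the order listed, as
$\ell_j(z)^2\le\ell'_j(z)$, $j\in[15]$. Under \eqref{eq:box} we have $\ell_j+3\ge1$. Define
\[
 h_0=s+6t+9,\qquad h_j=\ell'_j+6\ell_j+9\quad(j\in[15]),\qquad
 (h_{16},h_{17},h_{18})=(t+2,u+2,v+2).
\]
The affine map $h:\R^{19}\to\R^{19}$ is bijective: from $h(z)$ one recovers $t,u,v$, then
$s,\bar s,w,q,r$, and then the $\eta_{ij}$ in order of increasing $j$. The inequalities
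\eqref{eq:convex} and \eqref{eq:reverse} are equivalent to
\begin{equation}\label{eq:h}
 (\ell_j+3)^2\le h_j\quad(j\in[15]),\qquad h_0\le(t+3)^2 .
\end{equation}

\medskip\noindent
\emph{The constraints.}
Put $N_0=1$, $N_a=x_{i_{a0}}^2$ and $U_a=N_{g(a)}$ for $a\in[k]$. When $U_a>0$, define
$z^a\in\R^{19}$, with first coordinate $t^a$, by
\begin{equation}\label{eq:za}
 x_{i_{aj}}^2=U_a\,h_j(z^a)\qquad(j\in[0,18]).
\end{equation}
For every affine function $\ell$, the product $U_a\ell(z^a)$ is an affine function of
$x_1^2,\dots,x_n^2$. We read it as this function for all $x$. Let $\FC$ be defined by
\begin{align}
 &x_i^2=N_l&&\text{if $i$ is not a head and has label $l$},\label{eq:c1}\\
 &\|U_az^a\|_\infty\le U_a,\quad U_at^a\ge0&&a\in[k],\label{eq:c2}\\
 &\sigma_ex_ix_j\le0&&\text{if $e=(i,j)$ is satisfied},\label{eq:c3}\\
 &\sigma_{e_{aj}}x_{c_{aj}}x_{i_{aj}}\le-U_a(\ell_j(z^a)+3)&&a\in[k],\ j\in[15],
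   \label{eq:c4}\\
 &\sigma_{e_{a0}}x_{c_{a0}}x_{i_{a0}}\le U_a(t^a+3)&&a\in[k].\label{eq:c5}
\end{align}
The constraints \eqref{eq:c1} and \eqref{eq:c2} are systems of diagonal inequalities. Each
of the others has a single off-diagonal term, which has the prescribed sign. So all of them
conform to $\Sigma$.

\medskip\noindent
\emph{The feasible set.}
Let $x\in\FC$. Under \eqref{eq:box} we have $8\le h_0\le16$. Hence \eqref{eq:c2} and
induction on $a$ show that $1\le U_a\le N_a\le16^a$ and that $z^a$ satisfies \eqref{eq:box}.
By \eqref{eq:za} and \eqref{eq:c1}, $\FC$ is bounded. No coordinate of $x$ vanishes: this
follows from \eqref{eq:c4} for the heads $i_{aj}$ with $j\in[15]$, from $h_j\ge1$ for the
other heads, and from \eqref{eq:c1} for the remaining vertices.

By \eqref{eq:c3}, the sign of $\chi_ix_i$ is constant along satisfied edges. Since $\chi$ is
admissible, it follows that $\sigma_ex_ix_j>0$ on every frustrated edge. Every anchor of the
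$a$th copy has square $U_a$, so $|x_{c_{aj}}x_{i_{aj}}|=U_a\sqrt{h_j(z^a)}$. Thus
\eqref{eq:c4} and \eqref{eq:c5} are equivalent to \eqref{eq:h}, and $z^a\in\ZC$.

Conversely, any $z^1,\dots,z^k\in\ZC$ determine positive values of all $x_i^2$ through
\eqref{eq:za} and \eqref{eq:c1}. Giving $x_i$ the sign $\chi_i$ yields a point of $\FC$. So
$\sq(\FC)$ is in bijection with $\ZC^k$.

\medskip\noindent
\emph{The lower bound.}
A point of $\sq(\FC)$ with $z^a=\psi(p_a)$ and $p_a\in\Omega$ for all $a$ is extreme in
$\conv\sq(\FC)$. To see this, write it as a convex combination of points of $\sq(\FC)$ with
positive weights. If these points agree in $z^1,\dots,z^{a-1}$, they agree in $U_a$. Then
$\psi(p_a)$ is the same combination of their vectors $z^a$, and by Lemma~\ref{lem:Z} they
also agree in $z^a$. By induction they coincide.

Suppose that $\FC$ has an exact formulation with fewer than $k$ parameters. By adding unused
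ones, we may assume that there are $k-1$. The affine map
$(x_i^2)_i\mapsto(U_a,U_az^a)_a$ sends $\conv\sq(\FC)$ into $\mathcal C^k$. It therefore
sends the shadow of Lemma~\ref{lem:extreme} to a $(k-1)$-parameter shadow in $\mathcal C^k$
with property \eqref{eq:star}. This contradicts Theorem~\ref{thm:copies}.

\medskip\noindent
\emph{The relaxation.}
The constraints \eqref{eq:c1} and \eqref{eq:c2} bound the diagonal of $X$ just as they
bound the $x_i^2$. So the feasible set of \eqref{eq:PR} is bounded.

Let $z^\circ$ have $t=u=v=0$, $s=1$, and all other coordinates $1/4$. It satisfies
\eqref{eq:box}, and it satisfies \eqref{eq:convex} strictly. Thus
$\tau_j=(\ell_j(z^\circ)+3)/\sqrt{h_j(z^\circ)}$ lies strictly between $0$ and $1$ for
$j\in[15]$. Define the diagonal of $X$ by \eqref{eq:za} and \eqref{eq:c1} with all
$z^a=z^\circ$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and put
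\[
 \mathbf g_{i_{aj}}=\tau_j\mathbf e_{c_{aj}}+\sqrt{1-\tau_j^2}\,\mathbf e_{i_{aj}}
 \quad(a\in[k],\ j\in[15]),\qquad \mathbf g_i=\mathbf e_i\quad\text{for all other }i.
\]
These unit vectors are linearly independent, so
$X_{ij}=\chi_i\chi_j\sqrt{X_{ii}X_{jj}}\,\mathbf g_i^\T\mathbf g_j$ defines a positive
definite matrix. It satisfies the linearization of \eqref{eq:c3} because
$\mathbf g_i^\T\mathbf g_j\ge0$. It satisfies that of \eqref{eq:c4} with equality, and that
of \eqref{eq:c5} with left-hand side $0$.
\end{proof}

\begin{lemma}\label{lem:frames}
Let $\Sigma=(G,\sigma)$ and $\rho=\rho(\Sigma)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Sigma$ has a $\lfloor\rho/95\rfloor$-frame.
\item If $G$ has a matching with $20\rho$ edges, then $\Sigma$ has a $\rho$-frame.
\item If $G$ has at least $400$ edges and $\rho\ge1$, then $\Sigma$ has a $1$-frame.
\end{enumerate}
\end{lemma}

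\begin{proof}
For (a) and (b), choose an admissible $\chi$ and a forest $D$ of $\rho$ frustrated edges,
and root each tree of $D$.

(a) Each of the $\rho$ non-root vertices of $D$ has a frustrated edge to its parent. By
admissibility it also has a satisfied edge, and we select one. Any $l$ of these vertices
span at most $2l$ of their own parent edges and selected edges. Greedy coloring with five
colors thus gives a set $I$ of at least $\rho/5$ of them such that, for each $i\in I$,
neither of the two edges of $i$ ends at another vertex of $I$. Each vertex of $I$ can serve
as the head of either of its two edges, and no head is then an anchor. Each copy uses $19$
heads.

(b) At least $18\rho$ edges of the matching avoid the vertices of $D$. They are satisfied,
since a frustrated one could be added to $D$. List the edges of $D$ as
$e_{10},\dots,e_{\rho0}$ in order of depth, with the parent as anchor and the child as head.
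Label the roots $0$. Then $c_{a0}$ has a label $g(a)<a$. Assign $18$ of the matching edges
to each $a$, and give their anchors the label $g(a)$. The remaining vertices that are not
heads get the label $0$.

(c) By Vizing's theorem, a graph with maximum degree at most $20$ and no matching with $20$
edges has at most $21\cdot19=399$ edges. So $G$ has a matching with $20$ edges or a vertex
$c$ with at least $21$ neighbors. Let $C$ be a shortest odd cycle. It has no chord, since a
chord would split it into two shorter cycles, one of them odd.

In the first case, take any edge $e_{10}$ of $C$ and $18$ matching edges that avoid its
ends, and choose the heads arbitrarily. Each of these $18$ edges lies on $C$ or has an end
outside $C$.

In the second case, $c$ has at most three neighbors on $C$. This is clear if $c$ lies on
$C$. Otherwise, four or more neighbors would divide $C$ into arcs of length at most $|C|-3$,
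and one of the cycles formed by $c$ and these arcs would be odd and shorter than $C$. Take
$18$ edges with anchor $c$ and heads outside $C$, and an edge $e_{10}$ of $C$ with a head
different from $c$.

In both cases, the $18$ edges form a forest together with $C-e_{10}$. Choose an admissible
$\chi$ that satisfies this forest. Then $e_{10}$ is frustrated because $C$ is odd, and no
head is an anchor.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\Sigma=(G,\sigma)$ be a sign pattern.
\begin{enumerate}[label=(\alph*),nosep]
\item $\lfloor\rho(\Sigma)/95\rfloor\le\kappa(\Sigma)\le\rho(\Sigma)$.
\item If $G$ has a matching with $20\rho(\Sigma)$ edges, then
$\kappa(\Sigma)=\rho(\Sigma)$.
\item If $G$ has at least $400$ edges, then $\kappa(\Sigma)=0$ if and only if $\Sigma$ has
no odd cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. The lower bounds follow from
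Lemma~\ref{lem:frames} and Proposition~\ref{prop:frame}.
\end{proof}

Part (c) leaves no intermediate case among patterns with at least $400$ edges. Either
\eqref{eq:PR} is exact for all conforming data, or some feasible set has no exact SDP
formulation without parameters. For Theorem~\ref{thm:AFKY} this has the following
consequence.

\begin{coro}\label{cor:bip}
Let $G$ be a connected non-bipartite graph with at least $400$ edges, and let $\Sigma$ give
every edge the sign $+1$. There is a bounded conforming set $\FC$ such that conditions (i)
and (ii) of Theorem~\ref{thm:AFKY} hold for every $Q^0\in\QC(\Sigma)$, but $\FC$ has no exact
SDP formulation without parameters.
\end{coro}

\begin{proof}
Take $\FC$ from Lemma~\ref{lem:frames}(c) and Proposition~\ref{prop:frame}. The feasible set
of \eqref{eq:PR} is nonempty and compact, so the minimum is attained. This set contains a
positive definite matrix, and its other constraints are affine. Hence \eqref{eq:DR} also has
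an optimal solution~\cite[Theorem 28.2]{Roc}. Finally, $S(y)_{ij}\ge Q^0_{ij}>0$ for every
edge $(i,j)$ and every $y\ge0$.
\end{proof}

The conversion in~\cite[Section 3.4]{AFKY2} replaces $\FC$ by a feasible set in more
variables, and it acts affinely on the objectives of a fixed pattern with nonzero signs. The
next corollary applies to every conversion of this kind.

\begin{coro}\label{cor:conv}
Let $\FC$ be the set that Proposition~\ref{prop:frame} obtains from a $k$-frame. Suppose
that a QCQP in any number of variables has fixed constraints, has an objective matrix
$\tilde Q^0$ that depends affinely on $Q^0$, and has the value $\val(Q^0)$ for all
$Q^0\in\QC(\Sigma)$. Then its Shor relaxation has a gap for some $Q^0\in\QC(\Sigma)$. If all
its data conform to a fixed pattern $\tilde\Sigma$, then $\rho(\tilde\Sigma)\ge k$.
\end{coro}

\begin{proof}
We have $\tilde Q^0\bullet\tilde X=Q^0\bullet\pi(\tilde X)+\varphi(\tilde X)$ for some linear
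maps $\pi$ and $\varphi$. A Shor relaxation without gaps would thus be an exact formulation
of $\FC$ without parameters. In the same way, Proposition~\ref{prop:upper} gives an exact
formulation of $\FC$ with $\rho(\tilde\Sigma)$ parameters.
\end{proof}

\begin{rema}
Parts (b) and (c) of Theorem~\ref{thm:main} need some assumption on the size of $G$. Suppose
that $(1,2)$ is the only edge and has sign $0$, so that $\rho=1$. For a bounded conforming
set, the vectors $(x_1^2,\dots,x_n^2,x_1x_2)$ form the intersection of a polytope with the
quadric $X_{12}^2=X_{11}X_{22}$. The convex hull of such an intersection is second-order cone
representable~\cite[Theorem 1]{SD}, so $\kappa=0$.
\end{rema}

\section{The instances of Example~\ref{ex:windmill}}\label{sec:example}

Give all edges of $G_k$ the sign $+1$. The graph is a cactus with $k$ odd cycles, so
$\rho=k$. Let $\chi$ be $-1$ at the common vertex and $+1$ elsewhere. It is admissible, and
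it frustrates the outer edge of each triangle. These $k$ edges and the $18k$ pendant edges
form a $k$-frame in which no head is an anchor. Hence $\kappa=k$ by
Propositions~\ref{prop:upper} and~\ref{prop:frame}.

For $k=1$, call the variables $x_0,\dots,x_{18},x_c,x_d$. The graph joins $c$ to all other
vertices and has the additional edge $(d,0)$. Let $z=h^{-1}(x_0^2,\dots,x_{18}^2)$, so that,
for example, $t=x_{16}^2-2$. The constraints are \eqref{eq:box} and
\begin{gather*}
 x_c^2=x_d^2=1,\qquad x_cx_d\le0,\qquad x_cx_j\le0\quad(j\in[0,18]),\\
 x_cx_j+\ell_j(z)\le-3\quad(j\in[15]),\qquad x_dx_0-x_{16}^2\le1 .
\end{gather*}
Without the last inequality the graph is a star, and \eqref{eq:PR} is exact for all diagonal
objectives. With it, the objective $x_1^2-x_0^2=\bar s-s$ has minimum $0$, whereas the
positive definite matrix in the proof of Proposition~\ref{prop:frame} gives it the value
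$-3/4$. A single cut would close this particular gap. However, the proof of
Lemma~\ref{lem:extreme} uses only diagonal objectives once they are known to be solved
exactly. So every SDP relaxation of this feasible set has a gap for some diagonal objective.

\section{Concluding remarks}\label{sec:concl}

On graphs with at least $400$ edges, a sign pattern that does not guarantee the exactness of
Shor's relaxation does not guarantee any exact SDP formulation. An extension
of~\cite{AFKY2} to such non-bipartite graphs must therefore use more than the graph and the
signs of the dual feasible matrices. When the graph has a matching with $20\rho$ edges, the
$\rho$ ratios fixed in Proposition~\ref{prop:upper} cannot be traded for a larger SDP.

We have not tried to optimize the constants $400$, $20$ and $95$, and we have not determined
$\kappa$ for small patterns such as the triangle or the $5$-cycle. Our results also concern
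exact formulations only. It would be interesting to know how fast the size of an SDP must
grow in order to solve the instance of section~\ref{sec:example} to a prescribed accuracy.

\end{document}
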